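# Acceleration by Taking Turns in Distributed Variance Reduction: Two Workers versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed variance-reduced methods often restart every worker from a common snapshot, so that no momentum survives the end of an epoch. We ask whether such a method can reach error $O(1/S^2)$ after $S$ epochs on arbitrarily partitioned, smooth convex, unconstrained problems. For methods in which the workers take turns to overwrite the snapshot, the answer depends on the number of workers.

With two workers, alternating local proximal steps of linearly growing size give error $O(1/S^2)$ at the last snapshot. A constant learning rate suffices for the local solves.

With three or more workers, the best exponent in unrestricted dimension falls to $\log_2(1+\sqrt2)\approx1.2716$. The lower bound covers every predetermined order, every predetermined nonnegative step schedule, and every local solver without look-ahead. The last condition means that a solver takes its scheduled gradient step whenever its own data are affine along that step. The bound extends to several active workers per epoch, if their fraction is bounded below one half.

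## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x)=\frac1P\sum_{l=1}^P F_l(x),\tag{1}$$

where the $f_i$ are convex and $L$-smooth. The data are divided arbitrarily into $P$ parts of equal size, and $F_l$ is the average of the components held by worker $l$. This is the problem of [1] with regularizer $h=0$.

The methods Sync-AcPSVRG and Async-AcPSVRG of [1] work in epochs of growing length. Each epoch begins with a full gradient at a snapshot $\widetilde x$, after which the workers iterate on their own data. The synchronous master averages the results. The asynchronous master overwrites its variable with the result of one worker.

Theorem 6.2 of [1] states an $O(1/S^2)$ rate after $S$ epochs, with no condition on the partition. Its proof carries the momentum variable from each epoch to the next, whereas both algorithms reset that variable to the snapshot. The stated rate in fact fails for the synchronous method (Section 4).

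This leaves a question: can growing epochs accelerate a method that keeps nothing but its snapshot? In this paper we answer it for workers that take turns in a predetermined order, with predetermined steps and no look-ahead. Two such workers attain the rate $1/S^2$, and three or more cannot.

## 2 Backgrounds

Correcting a local gradient by a full gradient at a snapshot is common to DANE [2], distributed SVRG [3] and FedLin [4]. In [3] the workers take turns, but they sample from randomly allocated data. For arbitrary partitions, FedLin has the unaccelerated rate $O(1/S)$. ProxSkip [5] accelerates communication for strongly convex problems, using control variates that persist between rounds. Arjevani and Shamir [6] showed that $1/S^2$ is the best order for span-type methods, even with two workers.

Our two-worker method is Peaceman–Rachford splitting [7, 8] with growing steps. Varying the steps is a known way to obtain $O(1/S^2)$ bounds for splitting methods [9, 10]. The bounds of this kind that we know concern distances or averaged iterates. We need the objective at the last iterate, because a running average is a second vector that survives the epoch.

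Ryu [11] proved that, among frugal resolvent splittings, two monotone operators can be split without enlarging the state and three cannot. Our result has a similar form. It concerns rates for smooth functions, where convergence itself is easy.

For plain gradient descent, predetermined step sizes attain the error $O(S^{-p_*})$, where

$$p_*=\log_2(1+\sqrt2)$$

is the silver exponent of Altschuler and Parrilo [12]. Ma and Chen [13] and Jung, Cho and Yun [14] developed lower bounds by selecting long steps as checkpoints. Ye and Liu [15] proved that $p_*$ is optimal by bending the trajectory before each checkpoint. Jeong and Hong [16] made the bound tight up to a constant.

These lower bounds do not apply to a worker that can see the curvature of its own data. Indeed, Theorem 6.2 below shows that two such workers beat them.

## 3 Our Approaches

Let $R$ bound the initial distance to a minimizer. There are three contributions.

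1. For two alternating workers we prove $F(\widetilde x^S)-F(x^*)\le96LR^2/(S+8)^2$ for all $S$, with exact local solves. For a given horizon $S$, the same order holds with $O(s\log S)$ local gradient steps of size $1/L$ in epoch $s$.

2. Suppose that the schedule is predetermined, the local solvers have no look-ahead, and at most a fraction $q<1/2$ of the workers run a solver in each epoch. For every $p>p_*$ we construct an instance of dimension $O(S)$ with final error at least $c_p(1-2q)LR^2S^{-p}$. Hence $p_*$ is the optimal exponent for taking turns in this model, for every $P\ge3$.

3. To prove this, we show that the silver exponent is already optimal for gradient descent on sums of one-dimensional convex losses in which each piece of curvature is crossed by at most two steps.

The third item explains the threshold. With three workers taking turns, some worker is idle during both crossings, and we give that piece of curvature to that worker. No local solver then meets any curvature.

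We take checkpoints from [13, 14] and the idea of bending from [15]. The new step is to realize the bend by one-dimensional losses with only two crossings.

## 4 Algorithm Overview

Given the snapshot $\widetilde x$ and a weight $\theta\ge0$, worker $l$ can form the model

$$M_l^\theta(x)=\langle\nabla F(\widetilde x),x-\widetilde x\rangle+\theta\big[F_l(x)-F_l(\widetilde x)-\langle\nabla F_l(\widetilde x),x-\widetilde x\rangle\big].\tag{2}$$

The variance-reduced estimator $\widetilde\nabla_k$ of [1] is unbiased for $\nabla M^1_l(x_k)$. When $h=0$, the momentum weight cancels from the inner loop of Sync-AcPSVRG, which becomes $x_{k+1}=x_k-\eta\widetilde\nabla_k$.

That method can diverge. Take two workers with $f_1(x)=Lx^2/2$ and $f_2=0$, and fix $0<\eta\le1/L$. The iterates of worker 1 stay between $\widetilde x/2$ and $\widetilde x$. Those of worker 2 are $(1-k\eta L/2)\widetilde x$. Averaging over both workers and over $k=0,\dots,m_s-1$ multiplies the snapshot by a number at most $1-\eta L(m_s-1)/8$. This number tends to $-\infty$ as the epoch length $m_s$ grows.

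We therefore keep the restarted local epochs of the synchronous method and combine them with the overwriting master of the asynchronous one. Neither algorithm of [1], as written, belongs to the resulting class.

## 5 Distributed Algorithms

### 5.1 Taking Turns

**Algorithm 1** Restarted local solves

**Input:** A point $\widetilde x^0$ and nonempty sets of active workers $W_1,\dots,W_S$.

For $s=1,\dots,S$:

1. The master broadcasts $\widetilde x^{s-1}$, collects all local gradients, and sends $\nabla F(\widetilde x^{s-1})$ to the workers in $W_s$.
2. Each worker in $W_s$ runs a solver on its own data, starting from $\widetilde x^{s-1}$.
3. The average of their outputs becomes $\widetilde x^s$.

**Output:** $\widetilde x^S$.

We say that the workers *take turns* if $|W_s|=1$ for all $s$.

### 5.2 Two Alternating Workers

**Algorithm 2** Alternating method for $P=2$

Run Algorithm 1 with $W_s=\{l_s\}$, where $l_s=1$ for odd $s$ and $l_s=2$ for even $s$. The active worker returns

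$$\widetilde x^s=\arg\min_x\Big\{M^{1/2}_{l_s}(x)+\frac{\|x-\widetilde x^{s-1}\|^2}{2t_s}\Big\},\qquad t_s=\frac{s+7}{4L}.\tag{3}$$

The weight $1/2$ is the worker's share of $F$. Only the snapshot and the epoch number pass to the next epoch.

## 6 Convergence Analysis

**Assumption 1 (Smoothness and Convexity).** Every $f_i$ is convex and has an $L$-Lipschitz gradient. The function $F$ has a minimizer $x^*$ with $\|\widetilde x^0-x^*\|\le R$.

**Assumption 2 (Fixed Schedule, No Look-Ahead).** The sets $W_s$ and numbers $t_s\ge0$ are fixed independently of the data. Put $x^+=\widetilde x^{s-1}-t_s\nabla F(\widetilde x^{s-1})$. If every component held by a worker in $W_s$ has constant gradient on the segment $[\widetilde x^{s-1},x^+]$, then $\widetilde x^s=x^+$.

The schedule may depend on $S$. Nothing is required of a solver when its data are curved on the segment, and its running time is unrestricted. Assumption 2 holds for:

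- exact proximal steps on (2) with any $\theta$, and in particular Algorithm 2;
- $m_s$ local SVRG steps that return the last iterate, with $t_s=\eta m_s$;
- restarted heavy-ball or Nesterov iterations with predetermined nonnegative parameters that return the last iterate;
- a plain gradient step of size $t_s$.

It need not hold for a solver that returns the average of its iterates.

We first analyze Algorithm 2. Rescale so that $L=2$ and $t_s=(s+7)/8$. Translate so that $x^*=0$ and $F(x^*)=0$. Define

$$\phi_l(x)=\tfrac12\big[F_l(x)-F_l(0)-\langle\nabla F_l(0),x\rangle\big].$$

These functions are convex, nonnegative and $1$-smooth, and $F=\phi_1+\phi_2$. Write

$$x_s=\widetilde x^s,\qquad e_s=\phi_{l_s}(x_s),\qquad g_s=\nabla\phi_{l_s}(x_s),\qquad r_s=x_s-x_{s-1}.$$

The optimality condition of (3) is

$$r_s=-t_s(g_s+g_{s-1}).\tag{4}$$

The analysis uses the quantities

$$z_s=x_s-t_{s+1}g_s,\qquad E_s=e_s+e_{s-1}+\langle g_{s-1},r_s\rangle+\|r_s\|^2.$$

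**Lemma 6.1.** *Under Assumption 1 and this normalization, Algorithm 2 satisfies:*

*(a) $\sum_{s=1}^S t_s(e_s+e_{s-1})\le R^2/2$, and $\|z_s\|\le R$ for all $s\ge0$.*

*(b) The maps $z_{s-1}\mapsto x_s$ and $z_{s-1}\mapsto z_s$ are nonexpansive and fix $0$.*

*(c) $E_s\le E_{s-1}-3\|r_s\|^2/(4t_s)$ for $s\ge2$.*

*Proof.* See Section 8. □

**Theorem 6.2.** *Under Assumption 1 with $P=2$, Algorithm 2 satisfies, for every $S\ge1$,*

$$F(\widetilde x^S)-F(x^*)\le\frac{96LR^2}{(S+8)^2}.$$

*Proof.* Smoothness of $\phi_{l_{s-1}}$ and the bound $\|g_{s-1}\|^2\le2e_{s-1}$ give

$$0\le F(x_s)\le E_s\le e_s+2e_{s-1}+\tfrac32\|r_s\|^2.$$

Since $t_{s+1}^2-t_s^2\le t_s/2$, Lemma 6.1(c) yields, for $s\ge2$,

$$t_{s+1}^2E_s-t_s^2E_{s-1}\le\frac{t_s}2E_s-\frac{3t_s}4\|r_s\|^2\le t_s(e_s+e_{s-1}).$$

As $t_1=1$, equation (4) gives

$$E_1=e_1+e_0+\langle g_1,g_1+g_0\rangle\le4(e_1+e_0).$$

Thus $t_2^2E_1\le6t_1(e_1+e_0)$. Summing and using Lemma 6.1(a), we get $t_{S+1}^2E_S\le3R^2$. Hence $F(x_S)\le192R^2/(S+8)^2$, which is the claim for $L=2$. □

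Exact local solves are unnecessary.

**Corollary 6.3.** *In the setting of Theorem 6.2, fix $S$. Replace the minimization in (3) by $m_s=\lceil(s+7)\ln(S+8)\rceil$ gradient steps of size $1/L$ on the same objective, started at the snapshot. The final error is at most $193LR^2/(S+8)^2$.*

*Proof.* Keep the normalization, put $N=S+8$, and mark the inexact run with hats. The local objective is $2$-smooth and $(1/t_s)$-strongly convex. The $m_s$ steps therefore shrink the distance to its minimizer $y_s$ by a factor at most

$$\big(1-4/(s+7)\big)^{m_s}\le N^{-4}.$$

We show by induction on $s\le S$ that

$$\|\hat x_s\|\le3R,\qquad\|\hat z_s-z_s\|\le2sR/N^3.$$

Assume these bounds at $s-1$. Lemma 6.1 gives $\|y_s\|\le\|\hat z_{s-1}\|\le2R$. So $\|\hat x_s-y_s\|\le5R/N^4$, which proves the first bound. This error changes $z_s$ by at most

$$(1+t_{s+1})\,5R/N^4\le2R/N^3,$$

and Lemma 6.1(b) gives the second bound.

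It follows that $\|\hat x_S-x_S\|\le5R/N^4+2R/N^2\le R/N$. By smoothness, $F(\hat x_S)\le2F(x_S)+L\|\hat x_S-x_S\|^2$. □

We turn to the lower bound. Fix $0<\varepsilon\le1/100$ and put $\alpha=(1-\varepsilon)^{-3}$.

For step sizes $\eta_1,\dots,\eta_S\ge0$, a *chain* is a possibly empty list of *checkpoints* $s_1<\dots<s_k$ such that $b_i:=\eta_{s_i}\ge2/5$. Set $s_0=0$ and $s_{k+1}=S+1$. The gaps and the gain of the chain are

$$\sigma_i=\sum_{s_{i-1}<s<s_i}\eta_s,\qquad\Gamma=\prod_{i=1}^k\frac{b_i}{\alpha(1+\sigma_i+\varepsilon b_i)}.$$

A *ramp function* is a convex function $\psi:\mathbb R\to\mathbb R$ with Lipschitz derivative that vanishes to the left of a bounded interval and is affine to its right. We call the interior of that interval its *ramp*.

**Lemma 6.4.** *There is $\Lambda=\Lambda(\varepsilon)$ with the following property. Take any nonnegative step sizes, any chain, any $R>0$, and any $x_0\in\mathbb R^d$ with $d\ge3k+1$. There is a finite sum*

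$$\Phi(x)=\sum_j\psi_j(\langle a_j,x\rangle)$$

*of ramp functions such that, for the iterates $x_s=x_{s-1}-\eta_s\nabla\Phi(x_{s-1})$:*

*(a) $\sum_j\operatorname{Lip}(\psi_j')\,a_ja_j^\top\preceq\Lambda I$.*

*(b) $\Phi$ vanishes at a point at distance $R$ from $x_0$, and*

$$\Phi(x_S)\ge\frac{\Gamma^2R^2}{4(1+\sigma_{k+1})}.$$

*(c) For every $j$ and every $\xi$ in the ramp of $\psi_j$, the set $\{s:\langle a_j,x_s\rangle>\xi\}$ consists of consecutive integers.*

*Proof.* See Section 9. □

**Lemma 6.5.** *Put $\bar p=p_*+\log_4\alpha$. Every nonnegative sequence of $S\ge1$ step sizes has a chain with*

$$\Gamma\ge1,\qquad1+\sigma_{k+1}\le C_0S^{\bar p(1+2\sqrt\varepsilon)},$$

*where $C_0$ is an absolute constant.*

*Proof.* See Section 10. □

**Theorem 6.6.** *For every $p>p_*$ there is $c_p>0$ such that the following holds. Consider Algorithm 1 under Assumption 2, in dimension $d\ge3S+1$. Suppose that $|W_s|\le qP$ for all $s$, where $q<1/2$. Then some instance satisfying Assumption 1 has*

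$$F(\widetilde x^S)-F(x^*)\ge c_p(1-2q)\frac{LR^2}{S^p}.$$

*Proof.* Choose $\varepsilon$ with $\bar p(1+2\sqrt\varepsilon)\le p$. Put $\nu=(1-2q)L/\Lambda$ and $\eta_s=\nu t_s$. Take the chain from Lemma 6.5 and the function $\Phi$ from Lemma 6.4, with $x_0=\widetilde x^0$.

Say that step $s$ *crosses* a level $\xi$ in the ramp of $\psi_j$ if exactly one of $\langle a_j,x_{s-1}\rangle$ and $\langle a_j,x_s\rangle$ exceeds $\xi$. By Lemma 6.4(c), at most two steps cross it. Let $Z_j(\xi)$ be the set of workers that are idle in these steps. Then

$$|Z_j(\xi)|\ge(1-2q)P.$$

Define a ramp function $\psi_{j,l}$, with the same ramp as $\psi_j$, by

$$\psi_{j,l}''(\xi)=\frac{P\,\mathbf 1\{l\in Z_j(\xi)\}}{|Z_j(\xi)|}\,\psi_j''(\xi)\qquad\text{almost everywhere on the ramp}.$$

Let every component of worker $l$ equal

$$F_l(x)=\nu\sum_j\psi_{j,l}(\langle a_j,x\rangle).$$

These functions are convex. By Lemma 6.4(a), their smoothness constant is at most $\nu\Lambda/(1-2q)=L$. Their average is $F=\nu\Phi$.

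If $l\in W_s$, then $\psi''_{j,l}$ vanishes almost everywhere between $\langle a_j,x_{s-1}\rangle$ and $\langle a_j,x_s\rangle$, for every $j$. So $\nabla F_l$ is constant on $[x_{s-1},x_s]$. By Assumption 2 and induction, $\widetilde x^s=x_s$ for all $s$. Since $\Phi\ge0$, Lemmas 6.4(b) and 6.5 give the claim with $c_p=1/(4C_0\Lambda)$. □

**Corollary 6.7.** *Let $P\ge3$. Among methods that take turns and satisfy Assumption 2, the best worst-case error of the last snapshot, under Assumption 1 and over all dimensions, is $LR^2S^{-p_*+o(1)}$.*

*Proof.* The lower bound is Theorem 6.6 with $q=1/3$.

For the upper bound, [12] gives, for each $S=2^k-1$, predetermined positive steps with which gradient descent has error $O(LR^2S^{-p_*})$ on every convex $L$-smooth function. Padding with zero steps covers all $S$. Such a method satisfies Assumption 2. □

**Remark 6.8.** Algorithm 2 satisfies Assumption 2 with $q=1/2$, so the condition $q<1/2$ is needed for the exponent in Theorem 6.6. For plain gradient descent, the bound of [16] is sharper than ours by a factor $S^{o(1)}$.

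## 7 Conclusion

On smooth convex problems, growing epochs give two alternating workers the rate $1/S^2$ with no momentum kept between epochs. With three or more workers, a predetermined schedule and no look-ahead, local computation cannot improve on the exponent of gradient descent.

We have not treated a nonsmooth regularizer in the upper bound. The lower bound does not cover random or data-dependent schedules, solvers with look-ahead, averaged outputs, or epochs in which at least half of the workers run a solver.

## 8 Proof of Lemma 6.1

**(a)** By (4), $z_{s-1}=x_s+t_sg_s$. Smoothness and convexity give $\langle g_s,x_s\rangle\ge e_s+\|g_s\|^2/2$. Hence

$$\|z_{s-1}\|^2-\|z_s\|^2=(t_s+t_{s+1})\Big(2\langle g_s,x_s\rangle-\tfrac18\|g_s\|^2\Big)\ge2(t_s+t_{s+1})e_s.\tag{5}$$

Likewise, $\|x_0\|^2-\|z_0\|^2\ge2t_1e_0$. Summation proves (a).

**(b)** The map $z_{s-1}\mapsto x_s$ is the proximal map of $t_s\phi_{l_s}$, so it is nonexpansive and fixes $0$. The identity in (5) also holds for the differences between two runs. Its right side is then nonnegative by cocoercivity.

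**(c)** Put $t=t_s$, $t'=t_{s-1}\ge1$ and $v_s=g_s+g_{s-1}$. Let

$$\delta=g_s-g_{s-2}=v_s-v_{s-1},\qquad\Delta=\|v_{s-1}\|^2-\|v_s\|^2.$$

Then

$$-2\langle\delta,v_s\rangle=\Delta-\|\delta\|^2,\qquad-2\langle\delta,v_{s-1}\rangle=\Delta+\|\delta\|^2.$$

The vectors $g_s$ and $g_{s-2}$ are gradients of the same function. Cocoercivity and (4) give

$$\|\delta\|^2\le\langle\delta,r_s+r_{s-1}\rangle=\Big(t'+\frac1{16}\Big)\Delta-\frac1{16}\|\delta\|^2.$$

Thus $\Delta\ge0$ and $\|\delta\|^2\le t'\Delta$.

By convexity, $e_s-e_{s-2}\le\langle g_s,r_s+r_{s-1}\rangle$. Therefore

$$\begin{aligned}E_s-E_{s-1}&\le\langle v_s,r_s\rangle+\langle\delta,r_{s-1}\rangle+\|r_s\|^2-\|r_{s-1}\|^2\\&=-(t-t^2+t'^2)\|v_s\|^2+\frac{t'}2\big(\Delta+\|\delta\|^2\big)-t'^2\Delta.\end{aligned}$$

The last two terms sum to at most $t'(1-t')\Delta/2\le0$. Since $t^2-t'^2\le t/4$ and $r_s=-tv_s$, part (c) follows. □

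## 9 Proof of Lemma 6.4

*Phase $i$* consists of the iterates $x_s$ with $s_{i-1}\le s<s_i$. We prescribe the trajectory first. For each phase we then build ramp functions that supply its gradients and vanish in all other phases.

**Step 1: a turning gradient.** Put $\chi=1-\varepsilon$. In two orthogonal planes, take pairs of unit vectors $X,X'$ and $Y,Y'$ with

$$\langle X,X'\rangle=\langle Y,Y'\rangle=\chi.$$

For an integer $K$, let $\gamma=\pi/(2K+2)$ and

$$V_j=\cos^{2j}\!\gamma\,\big(\cos(j\gamma)X+\sin(j\gamma)Y\big),\qquad0\le j\le K.$$

Write $V_K=\zeta X+\omega Y$. Fix $K$ so large that $0<\zeta\le\varepsilon^2$ and $\omega\ge1-\varepsilon$. Define

$$V_{K+1}=\frac{\chi\zeta}2X'+\chi\omega Y'.$$

All the $V_j$ have norm at most one.

For $1\le j\le K$, write $V_j-V_{j-1}=-A_jX+B_jY$. Clearly $A_j\ge0$ and $\sum_jA_j=1-\zeta$. Also $B_j\ge0$, because

$$\frac{\sin((j-1)\gamma)}{\sin(j\gamma)}\le\frac{\cos2\gamma}{\cos\gamma}\le\cos^2\gamma.$$

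Finally,

$$\langle V_j-V_{j-1},V_m\rangle<0\qquad(0\le m\le j),\tag{6}$$

since this number has the sign of $\cos^2\gamma\,\cos((j-m)\gamma)-\cos((j-1-m)\gamma)$.

**Step 2: splitting the turn.** We produce each change $V_j-V_{j-1}$ by switching off a vector $a_j^+$ and switching on a vector $a_j^-$.

For $j\le K$, define $a_j^+$ by its inner products with the basis $X,Y,X',Y'$, given in the first row of the table below. Then put

$$a_j^-=a_j^++V_j-V_{j-1},\qquad a_{K+1}^+=V_K-V_{K+1},\qquad a^0=V_0-\sum_{j=1}^{K+1}a_j^+.$$

The other rows follow by direct calculation.

| | $X$ | $Y$ | $X'$ | $Y'$ |
|---|---|---|---|---|
| $a_j^+$ | $A_j/2$ | $-B_j/2$ | $\chi A_j+\chi\zeta/(4K)$ | $0$ |
| $a_j^-$ | $-A_j/2$ | $B_j/2$ | $\chi\zeta/(4K)$ | $\chi B_j$ |
| $a_{K+1}^+$ | $\zeta(1-\chi^2/2)$ | $\omega(1-\chi^2)$ | $\chi\zeta/2$ | $0$ |
| $a^0$ | $\ge(1-\zeta)/2$ | not needed | $\chi\zeta/4$ | $0$ |

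By the table and (6), there are constants $0<c\le1\le C$, depending only on $\varepsilon$, such that each of these vectors $a$ satisfies

$$\|a\|\le C,\qquad\langle a,X'\rangle\ge c,\qquad\langle a,Y'\rangle\ge0,\tag{7}$$

and, whenever the vectors are defined,

$$\langle a_j^+,V_m\rangle\ge c,\qquad\langle a_j^-,V_m\rangle\le-c\qquad(0\le m\le j).\tag{8}$$

Set $r=c\varepsilon\zeta/(100C)$. For $\rho\ge0$, let

$$\kappa_j(\rho)=\min\{1,\max\{0,2-\rho/r^j\}\}.$$

Define

$$G(\rho)=V_0+\sum_{j=1}^{K+1}\kappa_j(\rho)(V_j-V_{j-1})=a^0+\sum_{j=1}^{K+1}(1-\kappa_j(\rho))a_j^++\sum_{j=1}^K\kappa_j(\rho)a_j^-.\tag{9}$$

As $\rho$ decreases to zero, $G(\rho)$ follows the polygonal path from $V_0$ to $V_{K+1}$. For $\rho\ge2r^{j+1}$, it lies in the convex hull of $V_0,\dots,V_j$. In particular, $G(\rho)=X$ for $\rho\ge2r$.

**Step 3: the trajectory.** Choose orthonormal vectors $u_1,\dots,u_{k+1}$ and $n_i,n_i'$ for $1\le i\le k$. Phase $i\le k$ uses a copy of the preceding configuration in

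$$\mathcal E_i=\operatorname{span}\{u_i,n_i\}\oplus\operatorname{span}\{u_{i+1},n_i'\}.$$

Put

$$\lambda_i=1+\varepsilon(\sigma_i+b_i),\qquad J_i=\|\sigma_iX+\lambda_iX'\|.$$

Place $X,X'$ in the first plane so that $\sigma_iX+\lambda_iX'=J_iu_i$. Place $Y,Y'$ in the second so that $Y'=-u_{i+1}$. Since $\sigma_i+\chi\lambda_i\le J_i\le\sigma_i+\lambda_i$, we have

$$\sigma_i+\zeta b_i\le J_i\le\min\{(1+\varepsilon)(1+\sigma_i+\varepsilon b_i),\ 2\lambda_i/\varepsilon\}.\tag{10}$$

Define lengths and slopes by $\ell_1=R$,

$$\delta_i=\frac{\ell_i}{J_i},\quad\ell_{i+1}=\chi\omega b_i\delta_i\quad(i\le k),\qquad\delta_{k+1}=\frac{\ell_{k+1}}{2(1+\sigma_{k+1})}.$$

By (10), $\ell_{k+1}\ge\Gamma R$.

At an iterate $x_s$ of phase $i\le k$, prescribe the gradient $\delta_iG(\rho_s)$, where

$$\rho_s=\sum_{s<m<s_i}\eta_m$$

is the total step size remaining before the checkpoint. In the last phase, prescribe $\delta_{k+1}u_{k+1}$. This determines all iterates. Put $x^*=x_0-Ru_1$.

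For $i\le k$, the coordinate along $u_{i+1}$ changes only as follows.

- Before checkpoint $i$, it increases monotonically by at most $2r\delta_i$. This is at most $6r\ell_{i+1}$, because $b_i\ge2/5$.
- At checkpoint $i$, it increases by exactly $\ell_{i+1}$.
- Afterwards it decreases monotonically by at most $\ell_{i+1}$. For $i<k$, the decrease is at most $\delta_{i+1}(\sigma_{i+1}+\zeta b_{i+1})$, and (10) applies. For $i=k$, it equals $\delta_{k+1}\sigma_{k+1}$.

**Step 4: the ramp functions of one phase.** Fix $i\le k$, and let $\bar x=x_{s_i-1}$.

Define a continuous curve $w$ with $w(0)=0$. For consecutive iterates $x_s,x_{s+1}$ of the phase, set $w'(\rho)=G(\rho_s)$ on $(\rho_{s+1},\rho_s)$. For $\rho>\sigma_i$, set $w'(\rho)=G(\rho)$. Throughout the phase,

$$x_s=\bar x+\delta_iw(\rho_s).$$

Almost everywhere, $w'(\rho)$ is a value of $G$ at an argument at least $\rho$. By (8), the function $\rho\mapsto\langle a_j^+,w(\rho)\rangle$ therefore increases at rate at least $c$ on $[2r^{j+1},\infty)$. On $[0,2r^{j+1}]$ it is at most its value at $r^j$, because

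$$2Cr^{j+1}\le c(r^j-2r^{j+1}).$$

Consequently there is a ramp function $\psi_j^+$ such that

$$(\psi_j^+)'\big(\langle a_j^+,w(\rho)\rangle\big)=1-\kappa_j(\rho)\qquad\text{for all }\rho\ge0.$$

Its ramp is the image of $(r^j,2r^j)$, and its derivative is $1/(cr^j)$-Lipschitz. The same argument with reversed inequalities gives $\psi_j^-$ with

$$(\psi_j^-)'\big(\langle a_j^-,w(\rho)\rangle\big)=\kappa_j(\rho).$$

Since $\langle a^0,X\rangle>0$, we have $\langle a^0,w(\rho)\rangle\ge-2Cr$ for all $\rho$. Let $(\psi^0)'$ rise linearly from $0$ to $1$ on $[-3Cr,-2Cr]$. All these ramps lie to the right of $-3Cr$.

For each of the $2K+2$ pairs $(a,\psi)$, include in $\Phi$ the term

$$\delta_i^2\,\psi\big(\langle a,x-\bar x\rangle/\delta_i\big).$$

This rescaling preserves the Lipschitz constant of the derivative. By (9), these terms supply the prescribed gradients in phase $i$.

For a level $\xi$ in any of the ramps, the set $\{\rho\ge0:\langle a,w(\rho)\rangle>\xi\}$ is an interval. Since $\rho_s$ is monotone in $s$, property (c) holds within the phase.

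**Step 5: these terms vanish outside their phase.** It suffices to show that $\langle a,x-\bar x\rangle/\delta_i\le-3Cr$ at every other iterate and at $x^*$.

First let $x$ be an earlier iterate or $x^*$. By Step 3, the projection of $(x-\bar x)/\delta_i$ on $\mathcal E_i$ is

$$w(\sigma_i)-(J_i+e)u_i=-\lambda_iX'+\big(w(\sigma_i)-\sigma_iX\big)-eu_i,$$

where $0\le e\le6rJ_i\le12r\lambda_i/\varepsilon$. Also $\|w(\sigma_i)-\sigma_iX\|\le4r$. By (7), the inner product with $a$ is at most

$$-\lambda_i(c-16Cr/\varepsilon)\le-c/2\le-3Cr.$$

Now let $x$ be a later iterate. By Step 3, the projection is

$$-\frac{b_i\chi\zeta}2X'-\beta Y'\qquad\text{for some }\beta\ge0.$$

By (7), its inner product with $a$ is at most $-c\chi\zeta/5\le-3Cr$.

**Step 6: the last phase.** Write $u=u_{k+1}$, $\ell=\ell_{k+1}$, $\delta=\delta_{k+1}$, and put $\xi_0=\langle u,x_{s_k}\rangle-\ell$. Add the term $\psi(\langle u,x\rangle)$, where $\psi$ is the ramp function with

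$$\psi'(\xi)=\min\{\delta,\max\{0,\xi-\xi_0\}\}.$$

This term vanishes at $x^*$ and at all earlier iterates. In the last phase,

$$\langle u,x_s\rangle-\xi_0\ge\ell-\sigma_{k+1}\delta=\ell/2+\delta.$$

So the term has gradient $\delta u$ there, satisfies (c), and has value at least

$$\frac{\delta\ell}2\ge\frac{\Gamma^2R^2}{4(1+\sigma_{k+1})}.$$

The prescribed trajectory is thus gradient descent on $\Phi$, and (b) and (c) hold. The spaces $\mathcal E_i$ and $\mathcal E_{i'}$ are orthogonal when $|i-i'|\ge2$. Hence (a) holds with

$$\Lambda=1+\frac{2(2K+2)C^2}{c\,r^{K+1}}.\qquad\square$$

## 10 Proof of Lemma 6.5

Selection lemmas of this kind appear in [14, 15], where they are proved by studying an extremal schedule. Our gain contains the extra term $\varepsilon b_i$, and we give a direct proof. Write $p=\bar p$, so that $p_*<p<2$.

**Step 1: a scalar inequality.** We claim that, for $U,V>0$,

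$$(U+V)^p-U^p-V^p\ge\alpha\,\frac{U^pV^p}{(U+V)^p}.\tag{11}$$

Let $a+b=1$. The product $(1+a^{p_*})(1+b^{p_*})$ equals $2$ at $a=0$ and at $a=1/2$. Its derivative in $a$ has the sign of

$$b^{1-p_*}+b-a^{1-p_*}-a.$$

This expression is concave on $(0,1/2]$ and vanishes at $1/2$. So it can change sign only from negative to positive, and the product is at most $2$. It follows that

$$1-a^p-b^p\ge1-a^{p_*}-b^{p_*}\ge(ab)^{p_*}\ge4^{p-p_*}(ab)^p,$$

which is (11).

**Step 2: partitioning a weighted list.** Consider an alternating list $w_0,\eta_1,w_1,\dots,\eta_m,w_m$ with all $w_j\ge1$. For a block of consecutive indices $I=\{i,\dots,j\}$, define

$$w(I)=\sum_{s=i}^jw_s,\qquad M(I)=\sum_{s=i}^jw_s^p+\sum_{s=i+1}^j\eta_s.$$

We claim that there is a partition into blocks $I_0,\dots,I_k$ whose separating steps $b_1,\dots,b_k$ are at least $2/5$ and satisfy

$$\frac{\alpha^k\prod_jM(I_j)}{\prod_jb_j}\le\Big(\sum_jw_j\Big)^p.\tag{12}$$

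Call a block *light* if $M(I)\le w(I)^p$. Singletons are light. Choose a partition into as few light blocks as possible.

No union of two or more consecutive blocks is light. Hence the separators inside such a union sum to more than

$$\Big(\sum w(I)\Big)^p-\sum w(I)^p,\tag{13}$$

where the sums run over its blocks. In particular, each separator exceeds $2^p-2>2/5$.

Relabel the separators in increasing order and delete them one at a time. If deletion $j$ merges groups of weights $U$ and $V$, put

$$b_j^\circ=(U+V)^p-U^p-V^p.$$

Applying (13) to the groups present after $j$ deletions gives $\sum_{i\le j}(b_i-b_i^\circ)\ge0$. Since $1/b_j$ is nonincreasing, summation by parts yields

$$\sum_j\ln\frac{b_j^\circ}{b_j}\le\sum_j\frac{b_j^\circ-b_j}{b_j}\le0.$$

Multiplying (11) over all deletions, we obtain

$$\prod_jb_j\ge\prod_jb_j^\circ\ge\alpha^k\frac{\prod_jw(I_j)^p}{(\sum_jw_j)^p}.$$

The blocks are light, so (12) follows.

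**Step 3: bounding the last gap.** The empty chain has gain one. Among chains with gain at least one, choose one whose last checkpoint is latest. The $N\le S$ steps after that checkpoint form the *tail*.

No nonempty chain of the tail has gain at least one, since we could otherwise append it to the chosen chain.

Let $y_1\ge\dots\ge y_N$ be the numbers $\eta_s^{1/p}$ in the tail. Put

$$\mu=\varepsilon^{1/p}\le\sqrt\varepsilon,\qquad T_j=S+\mu\sum_{i>j}y_i.$$

We show that

$$jy_j\le2T_j.\tag{14}$$

This is clear if $y_j\le1$. Otherwise set $t=y_j^p>1$ and mark the $j$ largest steps. Give each step $\eta$ of the tail the weight $(1+\varepsilon\min\{\eta,t\})^{1/p}$. The total weight $\Omega$ is at most $T_j+\mu jy_j$.

The marks cut an initial part of the tail into $j$ segments, each ending in a marked step. In each segment, place every weight immediately before its step and omit the marked step. Apply Step 2 to the resulting list, and take the separators and the marked step as checkpoints.

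If a block $I$ precedes a checkpoint $b$ with gap $\sigma$, then $M(I)\ge1+\sigma+\varepsilon\min\{b,t\}$. Therefore

$$\frac{1+\sigma+\varepsilon b}{b}\le\frac{M(I)}{\min\{b,t\}}.$$

By (12), a segment of weight $\Omega'$ contributes at most $\alpha\,\Omega'^{\,p}/t$ to the reciprocal of the gain. The whole chain has gain below one. The arithmetic–geometric mean inequality thus gives

$$1<\big[\alpha(\Omega/j)^p/t\big]^j.$$

Hence $jy_j\le\alpha(T_j+\mu jy_j)$. Since $\alpha\le1.04$ and $\mu\le1/10$, this proves (14).

Now $T_N=S$ and $T_{j-1}=T_j+\mu y_j\le(1+2\mu/j)T_j$. So $T_0\le S(eS)^{2\mu}$, and

$$\sigma_{k+1}=\sum_jy_j^p\le(2T_0)^p\sum_{j\ge1}j^{-p_*}=O\big(S^{p(1+2\sqrt\varepsilon)}\big),$$

with an absolute constant. □
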